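# Limits of the Information Theoretical Cost Bound in Optimal Decision Tree Design

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Ohta and Kanaya minimize the cost of a probabilistic decision tree, the expected number of tests plus $\rho$ times the error probability, by a branch-and-bound procedure that prunes with an entropy bound. This paper determines, for binary tests, how much that bound can be raised and what its shortfall costs. For every $\rho\ge6$ and every number $K$ of states, the largest gap between their bound and the best test-independent bound is found exactly. The gap has a drastic effect on the random tables of their experiment, where the time for $N$ tests appeared to grow as $1.2^N$ or $1.3^N$. For $K=4$ and $\rho=8$, their procedure makes $N^{\Theta(N)}$ recursive calls with probability bounded away from zero. With the best bound and a best-first order, it makes $O(1)$ calls on average outside an event of exponentially small probability. For $K\ge4$ and $\rho\ge2K$, the entropy bound needs exactly $K-2$ levels of look-ahead to give polynomial time on typical tables for all priors.

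## 1. Introduction

A probabilistic decision tree identifies an unknown state by applying noisy tests one after another. For $N$ binary tests, dynamic programming finds an optimal tree in about $N3^N$ steps [2],[3]. Ohta and Kanaya [1] proposed a branch-and-bound procedure instead. They derived a lower bound of the cost from the source coding theorem and strengthened it by one level of look-ahead. On random tables with four states, $\rho=6$ or $8$, and $N\le16$, the average time seemed to grow as $1.2^N$ or $1.3^N$. Two questions follow: how far the bound can be improved, and how the time really grows.

For noiseless tests, the Huffman code [4] gives the best bound that ignores the test set, and it has long been used to guide search [5]. Its excess over the entropy was studied by Gallager [6], Manstetten [7] and others. Kostina, Polyanskiy and Verdú [8] studied codes that may err, and showed that an optimal code without the prefix condition sacrifices the least likely messages. For prefix codes with a price on errors, we know of no earlier estimate of the worst gap beyond the classical one bit.

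Dey, Dubey and Molinaro proved that branch-and-bound takes polynomial time on certain random integer programs [9] and exponential time on certain perturbed ones [10]. The principle that a small gap leaves few nodes to explore is taken from that line of work. We know of no such analysis for probabilistic decision tables.

This paper answers both questions. Section 3 describes the best test-independent bound, an elementary prefix-code analogue of the code in Ref. (8). Section 4 finds its largest excess over the bound of Ref. (1) for $\rho\ge6$. Section 5 exhibits a posterior distribution that a noisy test reproduces while escaping pruning. This makes the procedure of Ref. (1) asymptotically slower on average than dynamic programming, for four states and $\rho=8$. Section 6 shows that the best bound, or enough look-ahead, removes the explosion on typical tables.

## 2. Preliminaries

We use the model of Ref. (1) with states $1,\dots,K$ and a set $\mathcal T$ of $N$ binary tests.

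**Assumptions:** (1) A test costs 1, and a wrong decision costs $\rho>0$. (2) Outcomes of different tests are independent given the state. (3) No test is repeated on a path.

A test is a vector $t\in[0,1]^K$, where $t_k$ is the probability of outcome 1 in state $k$. We describe a node by a vector $m\ge0$ of unnormalized state weights, and put $|m|=\sum_k m_k$. All costs scale linearly with $m$, and a prior is a vector $Q$ with $|Q|=1$. The sons of $m$ under $t$ are $m^{t,1}=(m_kt_k)_k$ and $m^{t,0}=m-m^{t,1}$. A leaf costs $S(m)=\rho(|m|-\max_k m_k)$, and the optimal cost is

$$V(m,\mathcal T)=\min\Big\{S(m),\ \min_{t\in\mathcal T}\Big[|m|+\sum_xV(m^{t,x},\mathcal T-t)\Big]\Big\}.$$

Logarithms are binary. Let $H(m)=\sum_k m_k\log(|m|/m_k)$ and $h(p)=H(p,1-p)$. Let $W(m)$ be the total weighted length of a Huffman code for the positive entries of $m$. Then $H(m)\le W(m)<H(m)+|m|$ for $m\ne0$.

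Sort the states so that $m_1\ge\dots\ge m_K$, and let $m^{[j]}=(m_1+\sum_{k>j}m_k,\ m_2,\dots,m_j)$. The bound of Ref. (1) is

$$G(m)=\min_{1\le j\le K}\Big[H(m^{[j]})+\rho\sum_{k>j}m_k\Big].\tag{1}$$

Section 5 of Ref. (1) proves the following. The value $G(m)$ is the minimum, over randomized assignments of states to decisions, of the entropy $H$ of the decision weights plus $\rho$ times the wrongly decided weight. A deterministic assignment attains this minimum. Hence $G$ is continuous and concave, $G\le\min(S,H)$, and

$$G(m)\le|m|+G(m^{t,0})+G(m^{t,1}).\tag{2}$$

The bound with $d$ levels of look-ahead is defined by $G_0=G$ and

$$G_{d+1}(m,\mathcal T)=\min\Big\{S(m),\ \min_{t\in\mathcal T}\Big[|m|+\sum_xG_d(m^{t,x},\mathcal T-t)\Big]\Big\}.$$

For a lower bound $B\le V$, let B&B($B$) denote the procedure of Ref. (1). A call on $(m,\mathcal T)$ starts with the incumbent cost $S(m)$. For each test $t$ it computes

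$$g_t=|m|+\sum_xB(m^{t,x},\mathcal T-t).$$

If $g_t$ is below the incumbent, then $t$ is *expanded*: both sons are solved by recursive calls, and the incumbent is updated. The order is *best-first* if tests are examined in increasing order of $g_t$. The experiment in Ref. (1) uses $B=G_1$.

In the *random table* of that experiment, all entries $t_k$ are independent and uniform on $[0,0.1]\cup[0.9,1]$. The prior is drawn independently by normalizing $K$ uniform variables on $[0,1]$.

Divide the support of a test into cubic cells of side $\eta$, where $0.1/\eta$ is an integer, and put $\alpha=(5\eta)^K/2$. A table is *$\eta$-dense* if every cell contains at least $\alpha N$ tests. By the Chernoff bound, a random table is $\eta$-dense with probability $1-e^{-\Omega(N)}$ for each fixed $\eta$. In asymptotic statements, $K$, $\rho$ and $d$ are fixed.

## 3. Best Test-Independent Bound

For sorted $m$, define

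$$L(m)=\min_{1\le j\le K}L_j(m),\qquad L_j(m)=W(m^{[j]})+\rho\sum_{k>j}m_k.\tag{3}$$

This takes $O(K^2)$ operations, since Huffman coding of sorted weights takes linear time. Clearly $G(m)\le L(m)<G(m)+|m|$ for $m\neq0$.

A *code* $\tau$ is a full binary tree whose leaves are labeled with states. At a leaf, state $k$ pays the depth, plus $\rho$ if the label is not $k$. Let $c_\tau(k)$ be its least payment over all leaves. The cost of $\tau$ is $\sum_km_kc_\tau(k)$.

**Lemma 1:** For $m\ne0$, the least cost of a code is $L(m)$. In every optimal code, the labels are distinct and have positive weights.

**Proof:** Send each state of positive weight to a cheapest leaf, using one fixed shallowest leaf $v$ for all wrongly decided states. If some leaf is unused, deleting a maximal unused subtree and contracting its father lowers the cost strictly. So the minimum is attained, and an optimal code uses every leaf. If $v$ does not receive its own label, relabeling it lowers the cost strictly. Thus every leaf of an optimal code receives its own label, which proves the second claim.

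In an optimal code, $j$ states therefore pay the leaf depths $\ell_1\le\dots\le\ell_j$, and the others pay $\ell_1+\rho\ge\ell_j$. By the rearrangement inequality, the cost is at least $L_j(m)$. Conversely, a Huffman code for $m^{[j]}$ costs at most $L_j(m)$. □

In particular, $L$ is continuous. Joining two codes under a new root shows that $L$ also satisfies Eq. (2).

**Theorem 1:** $V(m,\mathcal T)\ge L(m)$, with equality if $\mathcal T\supseteq\{0,1\}^K$. Thus $L$ is the largest lower bound that depends only on $m$ and $\rho$.

**Proof:** Erasing the tests of a decision tree leaves a code $\tau$, and state $k$ pays at least $c_\tau(k)$ in the tree. Conversely, noiseless tests realize the routing of an optimal code. Each of these tests separates labels on which all its ancestors agree, so none is repeated. □

Suppose that $m$ has $n$ positive entries, each at least the sum of the later ones. For $2\le j\le n$, the Huffman lengths for $m^{[j]}$ are then $1,2,\dots,j-1,j-1$. Hence

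$$L_2-L_1=|m|-\rho m_2,\qquad L_j-L_{j-1}=m_{j-1}-(\rho-j+2)m_j\quad(3\le j\le n).\tag{4}$$

## 4. Exact Gap between the Bounds

Let $\rho\ge6$. For an integer $1\le n\le\rho$, define a distribution $P_n$ on $n$ states by

$$P_n(k)=\frac1{\rho(\rho-1)\cdots(\rho-k+2)}\quad(2\le k\le n),$$

with the remaining probability on state 1. Equation (4) applies and gives $L_1=\dots=L_n$. Therefore

$$f_n:=\rho\,(1-P_n(1))-H(P_n)=W(P_n)-H(P_n)=L(P_n)-H(P_n).$$

We show that one of these distributions is the worst case.

Let $P_{i,n}$ be the normalized vector $(P_n(i),\dots,P_n(n))$, and let $1-p_{i,n}$ be its first entry. Put $\rho_1=\rho$ and $\rho_i=\rho+2-i$ for $i\ge2$. The equality $L_i=L_n$ reads

$$W(P_{i,n})=1+p_{i,n}W(P_{i+1,n})=\rho_i\,p_{i,n}\quad(i<n).\tag{5}$$

Since $h'\ge1$ on $(0,1/3]$, we also have the following fact:

$$1-h(p)+\gamma p\ \text{ is nonincreasing on }[0,1/3]\text{ whenever }\gamma\le1.\tag{6}$$

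A Huffman node with sons of weights $a\le b$ is *balanced* if $b\le2a$, and *unbalanced* otherwise. Nodes created before an unbalanced node weigh at most $2a<b$. So the heavy son of an unbalanced node is a leaf, and all earlier merges lie in the subtree of its light son.

To *cut* an unbalanced node is to replace it by its heavy leaf and discard the light side. Suppose that discarding costs $s$ per unit weight. The least normalized cost $U$ of a subtree under cutting is then:

- $0$ at a leaf;
- $1$ plus the weighted mean of $U$ over the sons, at a balanced node;
- $\min(sp,\,1+pU')$ at an unbalanced node whose light son has relative weight $p$ and cost $U'$.

**Lemma 2:** Let $s\ge4$, $\beta=2(1-h(1/3))<0.164$, and $\gamma=(1-h(1/s))/(1-1/s)$. For a Huffman tree of a distribution with entropy $H$, we have $U-H\le\gamma$. If the root is balanced, then $U-H\le0.4\beta+0.6\gamma$.

**Proof:** Note that $\beta<1-h(1/4)\le\gamma\le1$. We use induction, the case of a leaf being trivial.

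Let the root be unbalanced. If $p\le1/s$, convexity gives $U-H\le sp-h(p)\le1-h(1/s)\le\gamma$. Otherwise, induction and Eq. (6) give

$$U-H\le1-h(p)+\gamma p\le1-h(1/s)+\gamma/s=\gamma.$$

Let the root be balanced. We use Gallager's telescoping argument [6]. The successively merged weights satisfy $a_1\le b_1\le a_2\le b_2\le\cdots$. Let merge $v$ be the last unbalanced one, and put $w=a_v+b_v$. If there is none, put $w=b_v=0$. The subtree of $v$ contributes at most $w\gamma$ to $U-H$. By convexity, each later merge contributes

$$(a_i+b_i)\Big(1-h\Big(\frac{a_i}{a_i+b_i}\Big)\Big)\le\frac{3\beta}2(b_i-a_i).$$

These differences $b_i-a_i$ sum to at most $2/3-b_v\le\frac23(1-w)$. Hence $U-H\le(1-w)\beta+w\gamma$. A node disjoint from $v$ weighs at least $b_v\ge2w/3$, so $w\le0.6$. □

**Theorem 2:** For $\rho\ge6$, the maximum over all priors on $K$ states is

$$\max_Q\,[L(Q)-G(Q)]=\max_{1\le n\le\min(K,\rho)}f_n.$$

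**Proof:** Since $G\le H$, the prior $P_n$ has gap at least $f_n$. We prove the converse in three steps.

*(i) Reduction.* Let $j$ be the least minimizer in Eq. (1) for $Q$. If $j=1$, the gap is zero. Otherwise put $P=Q^{[j]}$. Since $c_\tau(k)\le c_\tau(1)+\rho$ for every code,

$$L(Q)-G(Q)\le L(P)-H(P).$$

Let $a$ and $z$ be the largest and smallest entries of $P$. Comparing $j$ with $j-1$ in Eq. (1) gives $\rho z\ge H(a,z)\ge z\log(ea/z)$. Thus $\rho\ge\log(ea/z)$.

In a Huffman tree of $P$, start at the root $u_1$. Pass to the light son as long as the current node is unbalanced, obtaining $u_1,\dots,u_J$. Put $n^*=J$ if $u_J$ is a leaf, and $n^*=J+1$ if it is balanced.

If $J\ge2$, then $a$ exceeds $2\cdot3^{J-2}$ times the weight of $u_J$. That weight is at least $z$, and at least $2z$ if $u_J$ is balanced. So $\rho>2.44+1.58(J-2)$, and in the balanced case $\rho>3.44+1.58(J-2)$. Together with $\rho\ge6$, this gives $n^*\le\min(K,\rho)$ for every $J$. It also gives $\rho_J\ge4.6$ in the balanced case.

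*(ii) Cutting.* Discarded states may stay at the cut node, at price $\rho$. If $J\ge2$ and the node has depth $\ell\ge1$, they may instead go to the heavy son of the root. They then pay $1+\rho$ in all, so the price beyond depth $\ell$ is $\rho+1-\ell$. Consequently $L(P)\le U_1$ and $H(P)=H_1$, where

$$U_i=\min(\rho_ip_i,\ 1+p_iU_{i+1}),\qquad H_i=h(p_i)+p_iH_{i+1}\quad(i<J).$$

Here $p_i<1/3$ is the relative weight of $u_{i+1}$ in $u_i$, and $H_i$ is the normalized entropy below $u_i$.

If $u_J$ is a leaf, put $U_J=0$. Otherwise take $U_J$ from Lemma 2, with the price $s$ chosen as follows.

- If $\rho_J\ge5$, take $s=\rho_J$. With $x=1-h(1/s)\ge0.278$, we get $0.4\beta+0.6\gamma\le0.066+0.75x\le x$.
- If $\rho_J<5$, then $J\ge2$, and the price below $u_J$ is at most $\rho_J-1<4$. Take $s=4$, so that $0.4\beta+0.6\gamma<0.22<1-h(1/4.6)$.

In both cases,

$$U_J-H_J\le1-h(1/\rho_J),\qquad H_J\ge h(1/3)\ge h(1/\rho_J).\tag{7}$$

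*(iii) Comparison with the $P_n$.* We claim that for each $i\le J$ there is a probability vector $\lambda$ on $\{i,\dots,n^*\}$ such that

$$H_i\ge\bar H,\qquad U_i-H_i\le\bar W-\bar H,\tag{8}$$

where $\bar H=\sum_n\lambda_nH(P_{i,n})$ and $\bar W=\sum_n\lambda_nW(P_{i,n})$.

For $i=J$, concentrate $\lambda$ on $n^*$. The claim is trivial for a leaf. For a balanced node it is Eq. (7), because $p_{J,J+1}=1/\rho_J$.

Suppose that $\lambda,\bar H,\bar W$ serve for $i+1$. By Eq. (5), we may define $p^*$ by

$$1/p^*=\sum_n\lambda_n/p_{i,n}=\rho_i-\bar W.$$

Put $p=\min(p_i,p^*)$. Then

$$H_i\ge h(p)+p\bar H,\qquad U_i-H_i\le\rho_ip-h(p)-p\bar H.\tag{9}$$

The first inequality holds by monotonicity. If $p=p_i$, the second follows from $U_i\le\rho_ip_i$. If $p=p^*<p_i$, start from $U_i-H_i\le1-h(p_i)+p_i(\bar W-\bar H)$, apply Eq. (6), and use $1+p^*\bar W=\rho_ip^*$.

Now put $\lambda'_n=p\lambda_n/p_{i,n}$ for $n>i$, and $\lambda'_i=1-p/p^*$. The new mean length is $\rho_ip$ by Eq. (5). The new mean entropy is

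$$\sum_n\lambda'_nh(p_{i,n})+p\bar H\le h(p)+p\bar H$$

by concavity. So Eq. (9) implies Eq. (8) for $i$.

At $i=1$, Eq. (8) gives $L(P)-H(P)\le\sum_n\lambda_nf_n$. □

For $\rho=6$ and $K\ge2$, the largest gap is about $0.350$, attained at $(5/6,1/6)$. For $\rho=8$ and $K\ge3$, it is about $0.474$, attained at $(6/7,1/8,1/56)$.

## 5. Lower Bound of Computing Time

The incumbent of a call is never below $L(m)$. Hence a test with $g_t<L(m)$ is expanded whatever the order of examination.

The mechanism is visible for $\rho=8$ and $m=(1296,216,36,6)$, where $L(m)=1854$. Take the test $t=(1/1296,1,1,1)$. Outcome 0 identifies state 1. Outcome 1 gives $(1,216,36,6)$, which is $m$ again up to scale and order. If noiseless tests are available to the look-ahead, then $G_1$ gives

$$g_t\le1554+259+H(36,6,1)<1845.$$

So the test is expanded, and the same situation recurs one level down. The next lemma makes this cycle stable.

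**Lemma 3:** Let $d\ge1$, $d+2\le n\le K$, and let $r>0$ satisfy $r^n<0.1$. Put $q=(1,r,\dots,r^{n-1},0,\dots,0)$, and suppose that

$$A:=|q|+\sum_{i=1}^d(r^i+\dots+r^n)+H(r^{d+1},\dots,r^n)<L(q).\tag{10}$$

Then there are $\eta>0$ and a nonempty open set of priors with the following property. For these priors, every $\eta$-dense table, every $B\le G_d$ and every order, B&B($B$) makes $N^{\Omega(N)}$ calls on $2^{\Omega(N)}$ different subproblems.

**Proof:** For small $\varepsilon>0$, let $\mathcal U$ be the open set of positive vectors that, after scaling and permutation, satisfy

$$m_1=1,\qquad\Big|\ln\frac{m_{k+1}}{rm_k}\Big|<(n-k)\varepsilon\quad(k<n),\qquad m_k<\varepsilon\quad(k>n).$$

Call $t$ *suitable* for such an $m$ if

$$\Big|\ln\frac{t_1}{rm_n}\Big|<\frac\varepsilon2,\qquad t_k>e^{-\varepsilon/2}\quad(2\le k\le n),\qquad 0<t_k<\varepsilon\quad(k>n).$$

For suitable $t$ we have $m^{t,1}\in\mathcal U$. Indeed, list the first $n$ states as $2,\dots,n,1$. The logarithm of each surviving ratio changes by less than $\varepsilon/2$, while its tolerance grows by $\varepsilon$. The new last ratio $t_1/(m_nt_n)$ is within tolerance $\varepsilon$. For $k>n$, the relative weight is below $\varepsilon^2/(m_2t_2)<\varepsilon$.

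Next we bound $g_t$, assuming that at least $d+1$ unused tests lie within $\varepsilon$ of each corner of the cube. As $\varepsilon\to0$, we have $S(m^{t,0})\to0$, and $m^{t,1}$ tends to a permutation of $rq$. In the look-ahead for $m^{t,1}$, use nearly noiseless tests to split off the $d$ heaviest states in turn. Bound each side branch by $S$ and the last node by $H$. This gives $g_t\le A+o(1)$, uniformly in $m$ and $t$. Also $L(m)\to L(q)$. By Eq. (10), we may fix $\varepsilon$ so that every suitable test is expanded.

The suitable tests form a box inside the support of a random test, and its sides are bounded below uniformly in $m\in\mathcal U$. Choose $\eta<\varepsilon$ so that every such box contains a cell. Put $M=\lfloor\alpha N/2\rfloor$, and let $N$ be so large that $M>d$. At any depth below $M$, each cell still has at least $M$ unused tests. So a call on a vector of $\mathcal U$ at such a depth makes at least $M$ calls on vectors of $\mathcal U$.

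This gives at least $M^M$ calls at depth $M$. Each set of used tests arises from at most $M!$ of these paths. Hence there are at least $M^M/M!\ge2^{M-1}$ different subproblems. □

**Theorem 3:** The conclusion of Lemma 3 holds in each of the following cases:

(a) $d\ge1$, $K\ge d+3$ and $\rho\ge2d+6$;

(b) $d=1$, $K\ge5$ and $\rho\ge6$.

In these cases, on a random table with a random prior, B&B($G_d$) makes $N^{\Theta(N)}$ calls with probability bounded away from zero, and $N^{\Theta(N)}$ calls on average.

**Proof:** (a) Take $n=d+3$ and $r=1/(d+5)\le1/6$. In Eq. (4), we have $|q|<6/5<\rho r$, and $\rho-j+2\ge1/r$ for $j\le n$. Hence $L(q)=L_n(q)=W(q)$, and

$$L(q)-A=r^{n-2}\big[1+r-dr^2-H(1,r,r^2)\big].$$

This is positive, because $dr<1$ and $H(1,r,r^2)\le H(1,1/6,1/36)<0.89$.

(b) Take $n=5$ and $r=1/4$, and multiply all weights by 1024. For $\rho=6$, the values $L_1,\dots,L_5$ are $2040,\ 1868,\ 1804,\ 1804,\ 1808$, and they do not decrease with $\rho$. On the other hand,

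$$A=1364+341+H(64,16,4,1)<1794.$$

A random prior lies in the open set with a fixed positive probability, and the table is $\eta$-dense with probability tending to one. Finally, no run makes more than $\sum_{i\le N}(2N)^i=N^{O(N)}$ calls. □

Case (a) with $d=1$ contains the setting $K=4$, $\rho=8$ of Ref. (1). The count of different subproblems shows that storing solved subproblems still leaves an exponential time.

## 6. Upper Bounds of Computing Time

In best-first order, every expanded test satisfies

$$g_t\le V(m,\mathcal T).\tag{11}$$

Indeed, either the incumbent equals $V$ from the start, or it does so once an optimal test has been examined. An optimal test has $g_t\le V$, so it precedes all tests with $g_t>V$.

Define the ideal look-ahead bounds by $\hat G_0=G$ and

$$\hat G_{d+1}(m)=\min\Big\{S(m),\ \min_{t\in\{0,1\}^K}\Big[|m|+\sum_x\hat G_d(m^{t,x})\Big]\Big\}.$$

By induction, $\hat G_d$ is continuous and concave. The bracket is therefore concave in $t$, and its minimum over the corners is its minimum over the cube. With Eq. (2), this gives $G\le\hat G_d\le G_d$.

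**Lemma 4:** Let $\hat B$ be $L$, or $\hat G_d$ with $d\ge K-2$. Call $t$ *$\delta$-tight* at $m\neq0$ if

$$|m|+\sum_x\hat B(m^{t,x})\le L(m)+\delta|m|.$$

There is $\delta>0$ such that no path of nonzero vectors carries $K$ successive $\delta$-tight tests.

**Proof:** We first show that a test which is 0-tight for $\hat G_d$ is 0-tight for $L$. A corner test with a zero son has bracket at least $|m|+G(m)>L(m)$. Any other corner test splits the support of $m$ properly. Using Eq. (2) for $L$, induction on $i$ shows that $\hat G_i\ge L$ on vectors with at most $i+1$ positive entries.

For $d\ge K-2$, the bracket is thus at least $L(m)$ at every corner, and strictly larger at the two constant corners. If a son of $m$ under $t$ has $K$ positive entries, then $t$ is a convex combination of corners with positive weight on a constant one. By concavity, $t$ is not 0-tight. So both sons under a 0-tight test have at most $K-1$ positive entries, and $\hat G_d\ge L$ on them.

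Now let $t$ be 0-tight for $L$. Neither son is zero, since that would give $|m|+L(m)\le L(m)$. Joining optimal codes of the sons gives an optimal code for $m$. Let $\nu(m)$ be the largest number of leaves in an optimal code for $m$. Then $\nu(m)\ge\nu(m^{t,0})+\nu(m^{t,1})$. Since $1\le\nu\le K$ by Lemma 1, a path carries at most $K-1$ successive 0-tight tests.

Suppose that paths with $K$ successive $\delta$-tight tests existed for arbitrarily small $\delta$. Normalize their vectors, and pass to a subsequence on which the outcomes are fixed and all vectors and tests converge. The limit tests are 0-tight, so their sons are nonzero. The limit is therefore a path with $K$ successive 0-tight tests, a contradiction. □

**Theorem 4:** Let $K\ge2$, and let $B$ be $L$, or $G_d$ with $d\ge K-2$. There is $\eta>0$ such that, for large $N$, every $\eta$-dense table and every prior, best-first B&B($B$) has recursion depth at most $K-1$. It therefore makes $O(N^{K-1})$ calls.

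**Proof:** At depth at most $K-1$, an optimal code for the current $m$ can be realized by distinct unused tests from corner cells. Each state leaves its intended route with probability at most $K\eta$. So $V\le L(m)+K\eta(K+\rho)|m|$. For small $\eta$, Eq. (11) makes every test expanded there $\delta$-tight, and Lemma 4 applies. □

Let $K\ge4$ and $\rho\ge2K$. Theorems 3 and 4, with $G\le G_1$, give a sharp threshold. With probability $1-e^{-\Omega(N)}$ over the table, best-first B&B($G_d$) takes polynomial time for all priors if $d\ge K-2$. It makes $N^{\Theta(N)}$ calls on an open set of priors if $d\le K-3$.

For four states, the best bound does much better than Theorem 4 states.

**Theorem 5:** Let $K=4$ and $\rho>2$. There is $\eta>0$ such that, conditioned on the random table being $\eta$-dense, best-first B&B($L$) makes $O(1)$ calls on average, uniformly in the prior. It thus uses $O(N)$ arithmetic operations on average under this conditioning.

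**Proof:** Below, $c$ and $C$ denote positive constants depending only on $\rho$, and the vector of each call is normalized to $|m|=1$.

Suppose that $t$ is expanded at $m$ in an $\eta$-dense table. Join optimal codes $\tau_0,\tau_1$ of the sons into a code $\tau$ with at most eight leaves. Its cost is at most $g_t$, which is at most $L(m)+C\eta$ by the proof of Theorem 4. There are finitely many such codes. By Lemma 1 and compactness, for small $\eta$ the code $\tau$ has $j\in\{2,3,4\}$ distinct labels, each of weight at least $c$. Call a pair $(m,\tau)$ with this property *admissible*.

For an admissible pair and a test $u$, define

$$\Lambda(u)=1+\sum_km_k\big[(1-u_k)c_{\tau_0}(k)+u_kc_{\tau_1}(k)\big].$$

For the expanded test above, $\Lambda(t)=g_t$. The excess of $\Lambda$ over its minimum on the cube is $X(u)=\sum_kw_k|u_k-v_k|$, where $v$ is a corner and $w_k\ge0$. A label of $\tau$ pays at most 2 in one of $\tau_0,\tau_1$ and at least $\rho$ in the other. So $w_k\ge c$ for the $j$ labels.

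Let $F$ be the distribution function of $X(u)$ for a random test $u$. It is continuous. The probability that $|u_k-v_k|\le x$ lies between $\frac12\min(x,1)$ and $5\min(x,1)$. Comparing the event $X\le x$ with boxes therefore gives

$$F(x/2)\ge cF(x),\qquad F(x)\le C\min(x,1)^j.\tag{12}$$

Call the tests numbered $4,\dots,N$ *reference tests*. Let $\varepsilon_i$ be the least $\varepsilon$ such that, for every set of $i$ states and every 0–1 pattern on it, three reference tests match the pattern within $\varepsilon$. A binomial tail estimate gives

$$\Pr(\varepsilon_i\ge x)\le Ce^{-cNx^i}.\tag{13}$$

Consider a call in which all reference tests are unused. Realize $\tau$ with any reference test $u$ at the root and nearly noiseless reference tests below it. This gives

$$V\le\Lambda(u)+C\sigma_j,\qquad\sigma_2=0,\quad\sigma_3=\varepsilon_2,\quad\sigma_4=\varepsilon_4.$$

For $j=3$, the only lower test separates two sibling leaves. Only its entries for their two labels matter, since every other state pays the same at both.

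By Eq. (11), expansion of $t$ requires $X(t)\le X(u)+C\sigma_j$ for every reference test $u$. So either all reference tests have $X(u)\ge X(t)/2$, or $C\sigma_j\ge X(t)/2$. Fix $m,\tau,t$ and put $y=F(X(t))$. By Eqs. (12) and (13), this event has probability at most $Ce^{-cNy}$ over the reference tests.

Now fix $D\le3$, a sequence of outcomes, and $D$ codes. Consider the event that the table is $\eta$-dense and that tests $1,\dots,D$ successively satisfy Eq. (11) along these outcomes, with these joined codes. Let $y_1,\dots,y_D$ be the corresponding values of $y$. Given tests $1,\dots,D$, the event requires all $D$ pairs to be admissible, and its probability is at most

$$Ce^{-cN\max_iy_i}\le C\prod_{i=1}^De^{-cNy_i/3}.$$

The $i$th pair depends only on the tests before $i$. Given those tests, $y_i$ is uniform on $[0,1]$ whenever that pair is admissible. Integrating over tests $D,\dots,1$ in turn bounds the probability by $CN^{-D}$.

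By symmetry, the same bound holds for each of the at most $N^D$ sequences of $D$ distinct tests. There are $O(1)$ choices of outcomes and codes, and the depth is at most 3 by Theorem 4. Since the table is $\eta$-dense with probability tending to one, the conditional mean number of expansions is $O(1)$. A call computes all $g_t$ in $O(N)$ operations, and selecting each test to expand takes $O(N)$ more. □

## 7. Conclusion

For binary tests and $\rho\ge6$, this paper found the largest amount by which a test-independent bound can exceed the entropy bound of Ohta and Kanaya. For their parameters, it is less than half a test. On their random tables with four states and $\rho=8$, this shortfall forces $N^{\Theta(N)}$ calls with probability bounded away from zero, whatever the order of the tests. Closing it lets best-first search finish in linear average time outside an exponentially unlikely event.

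The constant in the exponent of Theorem 3 is very small. The theorem therefore rules out the extrapolated growth rate for $\rho=8$, but does not conflict with the times measured for $N\le16$. It concerns procedures that solve each expanded subproblem to optimality, and it does not cover $K=4$ with $\rho=6$. That case, the exact gap for $\rho<6$, and tests with more than two outcomes remain open.
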